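\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6in,8.5in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}

\title{Optimal Stratonovich perturbations of Gaussian Langevin dynamics at a prescribed noise strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a reversible, linear Stratonovich perturbation can accelerate overdamped Langevin dynamics with a Gaussian target $\mathcal N(0,S^{-1})$. For every such perturbation, the spectral gap is attained on polynomials of degree at most two. With one noise, its supremum is $2\Tr(S)/d$ in even dimension and $\min\{\norm S,2\Tr(S)/(d+1)\}$ in odd dimension. This can exceed the rate obtained by Louis, Pavliotis and Vilmart by an arbitrarily large factor. For every $S$ and every bound on the strength of the noise, we give a formula for the best gap up to absolute constants, together with a matching construction. In even dimension, a greedy algorithm is optimal up to a factor that tends to one for strong noise, uniformly in the dimension and the condition number. At a given strength, two noises can outperform one by a factor of order $d$, while further noises gain at most a constant factor.
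\end{abstract}

\section{Introduction}

Expectations under a probability density $\mu\propto e^{-V}$ on $\R^d$ are commonly estimated by simulating the overdamped Langevin dynamics
\begin{equation}\label{eq:old}
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t .
\end{equation}
The time needed to forget the initial condition is controlled by the spectral gap $\lambda$ of the generator. Indeed, for any reversible dynamics, $\lambda$ is the best constant for which the law $\mu_t$ of $X_t$ satisfies
\begin{equation}\label{eq:decay}
\norm{\mu_t-\mu}_{L^2(\mu^{-1})}\le e^{-\lambda t}\norm{\mu_0-\mu}_{L^2(\mu^{-1})}.
\end{equation}
If $V(x)=x^TSx/2$, where $S$ has eigenvalues $s_1\ge\dots\ge s_d>0$, the gap of \eqref{eq:old} is $s_d$. One flat direction is therefore enough to make the sampler slow.

A classical remedy is to add a drift $J\nabla V$ with $J$ skew-symmetric \cite{HHS}. For Gaussian targets, this can raise the asymptotic rate to the mean eigenvalue $\bar s=\Tr(S)/d$ \cite{LNP}. Reversibility is lost, however, and a prefactor appears in \eqref{eq:decay}. Abdulle, Pavliotis and Vilmart \cite{APV} proposed to drive the same vector field by a scalar Brownian motion $\beta$, independent of $W$. For a quadratic potential this gives
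\begin{equation}\label{eq:sde}
dX_t=-SX_t\,dt+\sqrt2\,JSX_t\circ d\beta_t+\sqrt2\,dW_t ,
\end{equation}
which is reversible with respect to $\mu$.

Louis, Pavliotis and Vilmart \cite{LPV} recently obtained quantitative rates for \eqref{eq:sde}. In even dimension, they couple $s_i$ with $s_{d+1-i}$ and show that the gap tends to
\[
\gamma_{\min}=\min_i\,(s_i+s_{d+1-i})
\]
as the perturbation grows. This rate remains small when more than half of the eigenvalues are small. Their work leaves two questions unanswered: what is the best gap over all $J$, and how strong must the noise be to achieve a given gap?

\subsection*{Our contributions}

We answer both questions. We call the spectral radius of $JS$ the \emph{strength} of the perturbation. It is the highest frequency of the flow $\dot x=JSx$, and it equals the parameter $\hat\delta$ for the matrices of \cite{LPV}. Its square is the spectral radius of the It\^o correction $(JS)^2$, so it measures the stiffness added to the equation.

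\begin{theorem}[Optimal convergence rates]\label{thm:main}
Let $d\ge2$ and let $S\in\R^{d\times d}$ be symmetric positive definite. Let $\Gamma(S,\delta)$ be the largest spectral gap of \eqref{eq:sde} over all skew-symmetric $J$ of strength at most $\delta$.
\begin{enumerate}
\item[(i)] The supremum of the spectral gap over all skew-symmetric $J$ is
\[
\gamma_\infty=\begin{cases}
2\Tr(S)/d,& d\text{ even},\\
\min\{s_1,\ 2\Tr(S)/(d+1)\},& d\text{ odd}.
\end{cases}
\]
\item[(ii)] For every $\delta>0$, we have $\Theta/20\le\Gamma(S,\delta)\le16\,\Theta$, where
\[
\Theta=\max\Big\{s_d,\ \min_{0\le m\le d}\Big(\frac1d\sum_{i>m}s_i+\frac{\delta^2m^2}{d^2}\Big)\Big\}.
\]
An explicit matrix $J$ achieves the lower bound.
\item[(iii)] If $d$ is even, an explicit algorithm produces a matrix $J$ of strength at most $\delta$ for which \eqref{eq:decay} holds with
\[
\lambda\ge\big(1-100\,(\bar s/\delta^2)^{1/7}\big)\,\Gamma(S,\delta).
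\]
\end{enumerate}
\end{theorem}

In even dimension, the reversible dynamics thus approaches twice the optimal nonreversible rate, with prefactor one. For $S=\diag(1,s,\dots,s)$ with $s\ll1$ and even $d\ge4$, we have $\gamma_{\min}=2s$, whereas $\gamma_\infty>2/d$.

We also compute exactly the gap of the construction in \cite{LPV}, and we prove the analogue of (ii) for any number of noises.

\subsection*{Notation used in the paper}

The target measure is $\mu$, and $\pi$ always denotes the number. We write $\norm\cdot$ for the operator norm, $\norm\cdot_F$ for the Frobenius norm, $\Lambda(B)$ for the smallest eigenvalue of a symmetric $B$, and $[A,Q]=AQ-QA$. After an orthogonal change of variables, $S=\diag(s_1,\dots,s_d)$ in the canonical basis $(e_i)$.

\textbf{Perturbations:} we allow $r$ independent noises, that is, the term $\sqrt2\sum_{\alpha=1}^rJ_\alpha SX_t\circ d\beta^\alpha_t$ in \eqref{eq:sde}. We describe them by the skew-symmetric matrices
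\[
A_\alpha=S^{1/2}J_\alpha S^{1/2}.
\]
The strength is $\norm{\sum_\alpha A_\alpha^TA_\alpha}^{1/2}$, which agrees with the previous definition when $r=1$. The best gap with $r$ noises and strength at most $\delta$ is $\Gamma_r(S,\delta)$, so that $\Gamma=\Gamma_1$.

\textbf{Rates:} for $p\in\{1,2\}$ we set
\begin{equation}\label{eq:theta}
\theta_p=\min_{0\le m\le d}\Big(\frac1d\sum_{i>m}s_i+\delta^2\Big(\frac md\Big)^p\Big),\qquad \Theta_p=\max\{s_d,\theta_p\}.
\end{equation}

\subsection*{Outline of this work}

Section~\ref{sec:known} reviews the closest earlier results. Section~\ref{sec:results} contains the constructions and the detailed statements, of which Theorems~\ref{thm:sup}, \ref{thm:budget} and \ref{thm:sharp} give the three parts of Theorem~\ref{thm:main}. The proofs occupy Sections~\ref{sec:moments}--\ref{sec:greedy}, and Section~\ref{sec:concl} concludes.

\section{Earlier results on skew-symmetric perturbations}\label{sec:known}

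\subsection{Drift perturbations and stabilization by noise}

Leli\`evre, Nier and Pavliotis \cite{LNP} proved that the best asymptotic rate for the drift $-(I+J)Sx$ is $\bar s$. Zhu, Marzouk, Spiliopoulos and Zhang \cite{ZMSZ} identified the optimizers for which $\norm{S^{1/2}JS^{1/2}}_F$ is smallest. Both constructions use a basis in which $S$ has constant diagonal.

The same averaging effect is known for homogeneous linear equations with noise. Arnold, Crauel and Wihstutz \cite{ACW} showed that strong skew-symmetric noise can bring the top Lyapunov exponent close to the mean eigenvalue of the drift. Damm and Fa{\ss}bender \cite{DF} treat stabilization by noise through bases with constant diagonal. The limiting rate $2\bar s$ for second moments belongs to this circle of ideas. Our contributions concern the gap on the whole of $L^2(\mu)$ and, above all, the optimum at finite strength.

\subsection{Reversible perturbations by pairwise matching}

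It is shown in \cite{APV} that a divergence-free Stratonovich perturbation preserves reversibility and cannot reduce the gap. To our knowledge, the following is the best quantitative result available for \eqref{eq:sde}.

\begin{theorem*}[{\cite[Theorems 1--4]{LPV}}]
Let $d$ be even and $s_1\le1$. Let $A$ act as $\delta\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ on each plane $\Span(e_i,e_{d+1-i})$, $i\le d/2$. The gap tends to $\gamma_{\min}$ as $\delta\to\infty$, and it is at least $\gamma_{\min}/2$ when
\[
\delta^2\ge\max\Big\{1,\frac{\gamma_{\min}^2+16s_1^2-4\gamma_{\min}s_d}{4\gamma_{\min}s_d}\Big\}.
\]
For $d=2$ and $s_1=\delta=1$, the gap is at least $3-\sqrt5$.
\end{theorem*}

The authors of \cite{LPV} expect that the gap lies in the second Wiener chaos and that $\delta=1$ is already effective in all dimensions. Corollary~\ref{cor:pair} confirms both expectations.

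\section{Spectral gap optimization}\label{sec:results}

\subsection{An exact formula for the gap}

\begin{theorem}\label{thm:gap}
For any skew-symmetric $A_1,\dots,A_r$, the spectral gap is $\lambda=\min\{\lambda_1,\lambda_2\}$, where
\begin{equation}\label{eq:l12}
\lambda_1=\Lambda\Big(S+\sum_\alpha A_\alpha^TA_\alpha\Big),\qquad
\lambda_2=\min_{Q=Q^T\ne0}\frac{2\Tr(SQ^2)+\sum_\alpha\norm{[A_\alpha,Q]}_F^2}{\norm Q_F^2}.
\end{equation}
Moreover, $\lambda\ge\max\{s_d,\lambda_2/2\}$.
\end{theorem}

\begin{corollary}\label{cor:pair}
The pairwise matching of strength $\delta$ has $\lambda_1=s_d+\delta^2$ and
\[
\lambda_2=\min_i\Big(s_i+s_{d+1-i}+2\delta^2-\sqrt{4\delta^4+(s_i-s_{d+1-i})^2}\Big).
\]
If $s_1\le1$ and $\delta=1$, then $\lambda=\lambda_2\ge(3-\sqrt5)\gamma_{\min}$ in every even dimension.
\end{corollary}

\subsection{Perturbations built from permutations}

Our perturbations are essentially logarithms of permutations of the eigenvectors of $S$.

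\begin{algo}[From a permutation to a perturbation]\label{alg:log}
The input is a permutation $\sigma$ of $\{1,\dots,d\}$ and numbers $a>0$, $b\ge0$.
\begin{enumerate}
\item Define $U$ by $Ue_i=\pm e_{\sigma(i)}$, with signs chosen so that $\det U=1$.
\item Split $\R^d$ orthogonally into $\lfloor d/2\rfloor$ oriented planes, on which $U$ rotates by angles $\varphi_k\in[0,\pi]$, and a fixed line if $d$ is odd. Let $G_k$ be the quarter turn in the $k$th plane, extended by zero.
\item Return $A(\sigma;a,b)=\sum_k(a\varphi_k+b)G_k$ and $J=S^{-1/2}A(\sigma;a,b)S^{-1/2}$.
\end{enumerate}
\end{algo}

The strength of the output is at most $\pi a+b$. We will bound its gap through the lowest eigenvalue of a discrete Schr\"odinger operator. For $r$ permutations, this eigenvalue is
\begin{equation}\label{eq:nu}
\nu(\sigma_1,\dots,\sigma_r;a)=\min_{u\in\R^d,\ |u|=1}\Big(2\sum_is_iu_i^2+a^2\sum_\alpha\sum_i(u_{\sigma_\alpha(i)}-u_i)^2\Big).
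\end{equation}
It is large when the large eigenvalues of $S$ are well spread among the small ones. The one-dimensional Steinitz rearrangement is a simple way to spread them.

\begin{algo}[Balanced cycle]\label{alg:bal}
The input is a finite set of indices with weights $t_i$ of mean $\bar t$. List the indices one at a time. If the sum of $t_i-\bar t$ over the listed indices is positive, choose next an index with $t_i\le\bar t$. Otherwise choose one with $t_i\ge\bar t$. Return the resulting cyclic order.
\end{algo}

A choice is always available, because the numbers $t_i-\bar t$ sum to zero.

\begin{theorem}\label{thm:sup}
With one noise, the supremum of the gap is $\gamma_\infty$. Moreover, let $d$ be even, let $\delta>b:=\sqrt{2\bar s}$, and let $\sigma$ be a balanced cycle for the weights $2s_i$. Then $A(\sigma;(\delta-b)/\pi,b)$ has strength at most $\delta$ and gap
\begin{equation}\label{eq:near}
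\lambda\ge2\bar s-\frac{\pi^2(s_1-s_d)^2}{(\delta-\sqrt{2\bar s})^2}.
\end{equation}
\end{theorem}

In contrast with the threshold in \cite{LPV}, the strength required here stays bounded as $s_d\to0$.

\subsection{Optimal scaling for one or several noises}

\begin{theorem}\label{thm:budget}
For every $S$, every $\delta>0$ and every $r\ge2$,
\[
\frac{\Theta_2}{20}\le\Gamma_1(S,\delta)\le16\,\Theta_2,\qquad
\frac{\Theta_1}{320}\le\Gamma_2(S,\delta)\le\Gamma_r(S,\delta)\le4\,\Theta_1 .
\]
The lower bounds are achieved by Algorithm~\ref{alg:log}. For one noise it is applied to a balanced cycle, and for two noises to two permutations that cover a binary tree.
\end{theorem}

\begin{remark}
Take $\delta^2=s_1$, so that the perturbation is no stiffer than the original drift. Then $\Theta_1=\bar s$, and two noises already give a fixed fraction of the largest possible gap. One noise may not. For $S=\diag(1,s,\dots,s)$ with $s\le d^{-2}$, the theorem shows that $\Gamma_1(S,1)$ is of order $d^{-2}$, while $\Gamma_2(S,1)$ is of order $d^{-1}$.
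\end{remark}

\subsection{Asymptotically optimal perturbations}

When the noise is strong compared with the rate sought, permutations lose asymptotically nothing against general skew-symmetric matrices. Algorithm~\ref{alg:greedy}, given in Section~\ref{sec:greedy}, receives a target rate $\gamma$. It either nearly achieves this rate or certifies that no $J$ does appreciably better. Set
\[
\Pi(S,\delta)=\max_\sigma\nu(\sigma;\delta/\pi).
\]

\begin{theorem}\label{thm:sharp}
Let $d$ be even.
\begin{enumerate}
\item[(a)] Let $\gamma>0$ satisfy $\eps:=(\pi^2\gamma/\delta^2)^{1/7}\le1/60$. If Algorithm~\ref{alg:greedy} returns a permutation $\sigma$, then $A(\sigma;(\delta-\sqrt\gamma)/\pi,\sqrt\gamma)$ has strength at most $\delta$ and gap at least $(1-2\eps)\gamma$. If it reports failure, then $\Gamma(S,\delta)\le(1+22\eps)\gamma$.
\item[(b)] If $\eta:=(2\pi^2\bar s/\delta^2)^{1/7}\le1/60$, then
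\[
(1-\eta)\,\Pi(S,\delta)\le\Gamma(S,\delta)\le(1+24\eta)\,\Pi(S,\delta).
\]
Bisection on $\gamma$ yields a perturbation of strength at most $\delta$ and gap at least $(1-25\eta)\Gamma(S,\delta)$.
\end{enumerate}
\end{theorem}

Since $100(\bar s/\delta^2)^{1/7}\ge60\eta$, part (b) implies Theorem~\ref{thm:main}(iii), which is trivial when $\eta>1/60$. The constants and the exponent $1/7$ are not optimized. The interest of the theorem is that it is uniform in $S$ and $d$, so that it yields exact limits.

\begin{example}
Consider the matrix $S=\diag(1,s,\dots,s)$, for which \cite{LPV} suggests using $d-1$ noises to reach a rate of about $2/d$. Let $d\to\infty$ through even values, with $sd\to0$ and $\delta^2=\kappa d$ for a fixed $\kappa>0$. Then the best gap with one noise satisfies
\[
d\,\Gamma(S,\delta)\longrightarrow2z\cot z,\qquad\text{where } z\in(0,\pi/2),\quad z\tan z=\frac{\pi^2}{2\kappa}.
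\]
To see this, put $a=\delta/\pi$. We have $\nu(\sigma;a)=2s$ unless $\sigma$ is a single cycle. For a single cycle, number the sites $j=0,\dots,d-1$, starting at the eigenvalue $1$. Choose $z_d\in(0,\pi/2)$ with $a^2\sin(2z_d/d)\tan z_d=1-s$. Then $u_j=\cos(z_d(2j/d-1))$ is a positive eigenvector, and hence a minimizer in \eqref{eq:nu}. This gives $\Pi=2s+4a^2\sin^2(z_d/d)$. Finally $z_d\to z$, so $d\,\Pi\to4\kappa z^2/\pi^2=2z\cot z$, and $\eta\to0$.
\end{example}

\section{Proof of the gap formula: moment estimates}\label{sec:moments}

As in \cite{LPV}, we decompose $L^2(\mu)$ into Wiener chaoses. We then write the semigroup on each chaos as a tensor moment of one random contraction. The comparison of chaoses becomes a comparison of moments, familiar from the theory of moment Lyapunov exponents \cite{Arnold}. For reductions to low degree in stochastic exchange models, see \cite{CQS}.

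\begin{proof}[Proof of Theorem~\ref{thm:gap}]
In the variable $y=S^{1/2}x$, the target is the standard Gaussian and the generator is
\[
\mathcal R=\mathcal L+\sum_\alpha\mathcal A_\alpha^2,\qquad
\mathcal L=-Sy\cdot\nabla+\Tr(S\nabla^2),\qquad \mathcal A_\alpha=A_\alpha y\cdot\nabla .
\]
The expansion
\[
F(v,y):=e^{v\cdot y-|v|^2/2}=\sum_{k\ge0}\frac1{k!}I_k(v^{\otimes k})(y)
\]
defines linear maps $I_k$ on symmetric $k$-tensors. Each $I_k/\sqrt{k!}$ is an isometry onto the $k$th Wiener chaos $\mathcal H_k$, and $L^2(\mu)=\bigoplus_k\mathcal H_k$ \cite{Janson}.

For a matrix $B$, let $B^{(k)}$ be the sum of the $k$ operators that apply $B$ to one tensor factor. Direct differentiation gives $\mathcal LF=-Sv\cdot\nabla_vF$ and $\mathcal A_\alpha F=-A_\alpha v\cdot\nabla_vF$. Comparing terms of degree $k$ in $v$, we find
\[
\mathcal RI_k=-I_kM_k,\qquad M_k=S^{(k)}-\sum_\alpha\big(A_\alpha^{(k)}\big)^2 .
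\]
The SDE is linear, so its solutions have all moments, and It\^o's formula shows that its semigroup acts on $\mathcal H_k$ as $e^{-tM_k}$. Each $M_k$ is symmetric. The gap is therefore $\inf_{k\ge1}\lambda_k$, where $\lambda_k$ is the smallest eigenvalue of $M_k$ on symmetric tensors. On symmetric matrices, $S^{(2)}Q=SQ+QS$ and $A_\alpha^{(2)}Q=[A_\alpha,Q]$. Thus $\lambda_1$ and $\lambda_2$ are given by \eqref{eq:l12}.

Now let
\[
d\Phi_t=-S\Phi_t\,dt+\sqrt2\sum_\alpha A_\alpha\Phi_t\circ d\beta^\alpha_t,\qquad\Phi_0=I.
\]
By the Stratonovich product rule, $\Phi_t^{\otimes k}$ solves the same equation with $S^{(k)}$ and $A_\alpha^{(k)}$. Passing to the It\^o form gives $\E\,\Phi_t^{\otimes k}=e^{-tM_k}$. By skew-symmetry, $d|\Phi_tv|^2=-2(\Phi_tv)^TS\Phi_tv\,dt$, so $\norm{\Phi_t}\le1$ almost surely. For $k\ge2$ it follows that
\begin{equation}\label{eq:moments}
e^{-t\lambda_k}\le\E\norm{\Phi_t}^k\le\E\norm{\Phi_t}_F^2=\langle I,e^{-tM_2}I\rangle_F\le d\,e^{-t\lambda_2}.
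\end{equation}
Letting $t\to\infty$ gives $\lambda_k\ge\lambda_2$, which proves the formula. Similarly, $e^{-2t\lambda_1}=\norm{\E\Phi_t}^2\le d\,e^{-t\lambda_2}$ gives $\lambda_1\ge\lambda_2/2$. The bound $\lambda\ge s_d$ is clear from \eqref{eq:l12}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pair}]
The value of $\lambda_1$ follows from $A^TA=\delta^2I$. By \eqref{eq:moments}, $\lambda_2$ is the exponential decay rate of $\E\norm{\Phi_t}_F^2$. Since $\Phi_t$ is block diagonal, $\lambda_2$ is the minimum of its values over the blocks.

On a block with eigenvalues $s\ge s'$, take $Q=\left(\begin{smallmatrix}x&z\\z&y\end{smallmatrix}\right)$. The quotient in \eqref{eq:l12} is
\[
\frac{2sx^2+2s'y^2+2\delta^2(x-y)^2+2(s+s'+4\delta^2)z^2}{x^2+y^2+2z^2},
\]
whose minimum is $s+s'+2\delta^2-\sqrt{4\delta^4+(s-s')^2}$.

If $s_1\le1=\delta$, convexity gives $\sqrt{4+(s-s')^2}-2\le(\sqrt5-2)(s-s')$. Hence $(3-\sqrt5)\gamma_{\min}\le\lambda_2\le\gamma_{\min}\le1+s_d=\lambda_1$.
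\end{proof}

\section{Proof of the optimal scalings: Rayleigh estimates}\label{sec:rayleigh}

\subsection{Reduction to a graph}

\begin{lemma}\label{lem:graph}
If $A_\alpha=A(\sigma_\alpha;a,b)$ for $\alpha=1,\dots,r$, then $\lambda_2\ge\nu(\sigma_1,\dots,\sigma_r;a)$. If $d$ is even, then also $\lambda_1\ge b^2$.
\end{lemma}

\begin{proof}
Consider one permutation $\sigma$, with matrices $U$ and $A$ from Algorithm~\ref{alg:log}. They have a common orthonormal eigenbasis in $\mathbb C^d$. Their eigenvalues are $e^{\mathrm i\varphi}$ and $\mathrm i\omega$, where $(\varphi,\omega)$ is $\pm(\varphi_k,a\varphi_k+b)$ or $(0,0)$. Any two such pairs satisfy
\[
|\omega-\omega'|\ge a|\varphi-\varphi'|\ge a|e^{\mathrm i\varphi}-e^{\mathrm i\varphi'}|.
\]
Comparing entries in this basis gives $\norm{[A,Q]}_F\ge a\norm{[U,Q]}_F$.

For symmetric $Q$, put $u_i=|Qe_i|$. Then $\norm Q_F^2=|u|^2$, $\Tr(SQ^2)=\sum_is_iu_i^2$, and
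\[
\norm{[U,Q]}_F^2=\sum_i|UQe_i-QUe_i|^2\ge\sum_i(u_i-u_{\sigma(i)})^2 .
\]
Summing over $\alpha$ proves the first claim. For even $d$, we have $A^TA\succeq b^2I$, which proves the second.
\end{proof}

\subsection{Lower bounds on a cycle and on a tree}

\begin{lemma}\label{lem:cycle}
Let $t_1,\dots,t_n$ be listed as in Algorithm~\ref{alg:bal}, and let $D=\max t_j-\min t_j$. For $a>0$ and $u\in\R^n$, with $u_{n+1}=u_1$,
\[
\sum_jt_ju_j^2+a^2\sum_j(u_{j+1}-u_j)^2\ge\Big(\bar t-\frac{D^2}{4a^2}\Big)|u|^2 .
\]
\end{lemma}

\begin{proof}
By induction, the partial sums $\sum_{i\le j}(t_i-\bar t)$ stay in $[\min t-\bar t,\max t-\bar t]$. Subtracting the midpoint of this interval gives numbers $f_j$ with $f_0=f_n$, $|f_j|\le D/2$ and $t_j-\bar t=f_j-f_{j-1}$. Summation by parts and Young's inequality yield
\[
\sum_j(t_j-\bar t)u_j^2=-\sum_jf_j(u_{j+1}^2-u_j^2)\ge-a^2\sum_j(u_{j+1}-u_j)^2-\frac{D^2}{16a^2}\sum_j(u_{j+1}+u_j)^2 .
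\]
The last sum is at most $4|u|^2$.
\end{proof}

Now give $\{1,\dots,d\}$ the binary tree structure in which the parent of $j\ge2$ is $\lfloor j/2\rfloor$. Set $\mathcal E(u)=\sum_{j\ge2}(u_j-u_{\lfloor j/2\rfloor})^2$.

\begin{lemma}\label{lem:tree}
If $a^2\ge t_1\ge\dots\ge t_d\ge0$, then $\sum_it_iu_i^2+a^2\mathcal E(u)\ge\bar t\,|u|^2/8$.
\end{lemma}

\begin{proof}
Fix $1\le m\le d$, and let $B_k$ be the set of vertices at distance $k$ from $B_0=\{1,\dots,m\}$. Put $x_k^2=\sum_{j\in B_k}u_j^2$ and, for $k\ge1$, $y_k^2=\sum_{j\in B_k}(u_j-u_{\lfloor j/2\rfloor})^2$.

Each vertex of $B_k$ has its parent in $B_{k-1}$, and a parent has at most two children. Hence $x_k\le\sqrt2\,x_{k-1}+y_k$, and by the Cauchy--Schwarz inequality
\[
2^{-k/2}x_k\le x_0+\sum_{l\ge1}2^{-l/2}y_l\le\sqrt2\,\big(x_0^2+\mathcal E(u)\big)^{1/2}.
\]
For $k\ge1$, the elements of $B_k$ exceed $2^{k-1}m$. The sum of $2^k$ over the nonempty $B_k$ is therefore at most $4d/m$, and we obtain
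\[
\frac m{8d}|u|^2\le\sum_{i\le m}u_i^2+\mathcal E(u).
\]
Multiply by $t_m-t_{m+1}$, with $t_{d+1}=0$, and sum over $m$.
\end{proof}

\subsection{Upper bounds from nested subspaces}

To bound the gap from above for an arbitrary perturbation, we need test matrices with small commutators. We use the block tridiagonal structure behind the Lanczos method. Averaging nested projections to reduce a commutator is a standard device in operator theory.

\begin{lemma}\label{lem:flag}
Let $V_0\subset\dots\subset V_N=\R^d$ be subspaces with orthogonal projections $P_j$, and let $B\in\R^{d\times d}$. Suppose that, for each $j<N$, we have $BV_j+B^TV_j\subset V_{j+1}$, and that $(I-P_j)BP_j$ and $(I-P_j)B^TP_j$ have rank at most $m_j$. Then, for real $p_j$, the matrix $Q=I-\sum_{j<N}p_jP_j$ satisfies
\[
\norm{[B,Q]}_F^2\le2\norm B^2\sum_{j<N}m_jp_j^2 .
\]
\end{lemma}

\begin{proof}
The matrix $B$ is block tridiagonal with respect to the spaces $V_j\ominus V_{j-1}$, where $V_{-1}=\{0\}$. Therefore
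\[
[B,P_j]=(I-P_j)BP_j-P_jB(I-P_j)
\]
is supported on the blocks $(j+1,j)$ and $(j,j+1)$. These commutators are thus mutually orthogonal for the Frobenius product. Each of the two blocks has rank at most $m_j$ and operator norm at most $\norm B$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:sup} and \ref{thm:budget}}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
Taking $Q=I$ in \eqref{eq:l12} gives $\lambda\le2\bar s$. For even $d$, Theorem~\ref{thm:gap} and Lemmas~\ref{lem:graph} and \ref{lem:cycle} give \eqref{eq:near}, so the supremum is $2\bar s$.

Let $d$ be odd. Any skew-symmetric $A$ has a unit vector $v$ in its kernel. Testing \eqref{eq:l12} with $v$ and with $Q=I-vv^T$ gives
\[
\lambda\le v^TSv\le s_1,\qquad(d-1)\lambda\le2(\Tr S-v^TSv).
\]
Hence $(d+1)\lambda\le2\Tr S$, and $\lambda\le\gamma_\infty$.

Conversely, since $s_d\le\gamma_\infty\le s_1$, there is a unit vector $v$ with $v^TSv=\gamma_\infty$. The compression $S'$ of $S$ to $v^\perp$ satisfies $2\Tr(S')/(d-1)\ge\gamma_\infty$. Given $\eps>0$, the even case provides an invertible skew-symmetric $A'$ on $v^\perp$ such that the pair $(S',A')$ has gap at least $\gamma_\infty-\eps$.

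Take $A=t(0\oplus A')$ and let $t\to\infty$. By compactness of the unit spheres, $\lambda_1\to v^TSv=\gamma_\infty$, and $\lambda_2$ tends to the minimum of $2\Tr(SQ^2)/\norm Q_F^2$ over the symmetric $Q\neq0$ that commute with $0\oplus A'$. Such a matrix has the form $Q=c\,vv^T+Q'$, where $Q'$ acts on $v^\perp$ and commutes with $A'$. Therefore
\[
2\Tr(SQ^2)=2\gamma_\infty c^2+2\Tr(S'Q'^2)\ge(\gamma_\infty-\eps)\norm Q_F^2 .
\]
Since $\eps$ is arbitrary, the supremum is $\gamma_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Since $\lambda\ge s_d$ for every perturbation, it suffices to prove the lower bounds with $\theta_p$ in place of $\Theta_p$.

\emph{Lower bound for one noise.} Put $\tau=\delta\sqrt{\theta_2}/\pi^2$ and $t_i=2\min\{s_i,\tau\}$. Let $m$ be the number of $s_i$ that exceed $\tau$, and set $x=\delta m/d$ and $y=d^{-1}\sum_{i>m}s_i$. By definition, $y+x^2\ge\theta_2$. Distinguishing the cases $x\ge\sqrt{\theta_2}$ and $x<\sqrt{\theta_2}$, we get $y+x\sqrt{\theta_2}\ge\theta_2$. Thus
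\[
\bar t=2y+2x\sqrt{\theta_2}/\pi^2\ge2\theta_2/\pi^2 .
\]
Take $A=A(\sigma;\delta/\pi,0)$, where $\sigma$ is a balanced cycle for the weights $t_i$. Since $t_i\le2s_i$, Lemmas~\ref{lem:graph} and \ref{lem:cycle} give
\[
\lambda_2\ge\bar t-\pi^2\tau^2/\delta^2\ge\theta_2/\pi^2 .
\]
Hence $\lambda\ge\lambda_2/2\ge\theta_2/20$.

\emph{Lower bound for two noises.} For each vertex $i$ of the tree, take a cycle on the set $\{i,2i,2i+1\}\cap[1,d]$. The cycles with $i$ at even depth are disjoint; let $\sigma_1$ be their product. Define $\sigma_2$ in the same way from the odd depths. Every edge of the tree joins two neighbours in one of these cycles.

Take $a^2=\delta^2/(2\pi^2)$ and $A_\alpha=A(\sigma_\alpha;a,0)$, so that the strength is at most $\delta$. Apply Lemma~\ref{lem:graph}, and Lemma~\ref{lem:tree} with $t_i=\min\{2s_i,a^2\}$. Since $\theta_1=d^{-1}\sum_i\min\{s_i,\delta^2\}$, we find
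\[
\lambda\ge\frac{\lambda_2}2\ge\frac{\bar t}{16}\ge\frac{\theta_1}{32\pi^2}\ge\frac{\theta_1}{320}.
\]

\emph{Upper bounds.} Consider any perturbation of strength at most $\delta$. Let $m$ attain the minimum in \eqref{eq:theta}, with $p=2$ for one noise and $p=1$ otherwise. If $m>d/2$, then
\[
\lambda_1\le s_d+\delta^2\le(1+2^p)\Theta_p .
\]
If $m=0$, then $\lambda_2\le2\bar s=2\theta_p$. It remains to treat $1\le m\le d/2$.

For several noises, let $P$ be the projection onto $\Span(e_1,\dots,e_m)$ and take $Q=I-P$. Then $\norm Q_F^2\ge d/2$ and
\[
\sum_\alpha\norm{[A_\alpha,Q]}_F^2\le2\sum_\alpha\norm{A_\alpha P}_F^2\le2m\delta^2 .
\]
This gives $\lambda_2\le4\theta_1$.

For one noise, put $N=\lfloor d/(2m)\rfloor\ge d/(4m)$ and
\[
V_j=\Span\{A^ke_i:\ i\le m,\ 0\le k\le j\}\quad(0\le j<N),\qquad Q=I-\frac1N\sum_{j<N}P_j .
\]
We have $0\preceq Q\preceq I$ and $Qe_i=0$ for $i\le m$, so $\Tr(SQ^2)\le\sum_{i>m}s_i$. Since $\dim V_{N-1}\le d/2$, we have $\norm Q_F^2\ge d/2$. Lemma~\ref{lem:flag} applies with $m_j=m$ and gives
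\[
\norm{[A,Q]}_F^2\le2\delta^2m/N\le8\delta^2m^2/d .
\]
Hence $\lambda_2\le16\,\theta_2$.
\end{proof}

\section{Proof of asymptotic optimality: a greedy construction}\label{sec:greedy}

Replacing $(S,A,a)$ by $(cS,\sqrt c\,A,\sqrt c\,a)$ multiplies $\lambda_1$, $\lambda_2$ and $\nu$ by $c$. After multiplying $S$ and $\gamma$ by $\pi^2/\delta^2$, we may therefore assume throughout this section that
\[
\delta=\pi,\qquad\gamma=\eps^7,\qquad0<\eps\le1/60 .
\]
Set $\tau=\eps^4$ and $w_i=2s_i-\gamma$. We call an index $i$ \emph{stiff} if $2s_i>\tau$ and \emph{soft} if $w_i<0$. The stiff indices are $1,\dots,m$ for some $m\ge0$. Every soft index satisfies $|w_i|<\gamma$.

\subsection{The algorithm}

The algorithm grows a path of soft indices on both sides of each stiff index, and stiffer indices start earlier. An index is \emph{used} once it belongs to a path. Its \emph{level} $\ell_i$ is the round in which it was placed.

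\begin{algo}[Greedy paths]\label{alg:greedy}\leavevmode
\begin{enumerate}
\item If $\sum_i\min\{2s_i,\tau\}\ge d\gamma$, return a balanced cycle for the weights $\min\{2s_i,\tau\}$.
\item Otherwise set $q_0=0$ and $q_1=1$, and perform the following for $j=1,2,\dots$
\begin{enumerate}
\item If all soft indices are used, close each path into a cycle, fix the unused indices, and return this permutation.
\item Let $v_j$ be the largest $|w_i|$ among the unused soft indices, and set $q_{j+1}=(2-v_j)q_j-q_{j-1}$. If $q_{j+1}<q_j$, set $N=j$ and go to Step 3.
\item Extend every existing path by one unused soft index on each side, as long as such indices remain. Take them in decreasing order of $|w_i|$.
\item Start a new one-point path at every unused stiff index $i$ with $w_iq_j\ge2(q_{j+1}-q_j)$.
\end{enumerate}
\item Let $R$ be the set of unused indices. If $\sum_{i\in R}w_i<0$, report failure. Otherwise close each path into a cycle, arrange $R$ in a balanced cycle for the weights $2s_i$, and return this permutation.
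\end{enumerate}
\end{algo}

Step 2 terminates. Indeed, while it runs we have $q_j\ge1$, so each round lowers the increment $q_{j+1}-q_j$ by at least the smallest $|w_i|$ of a soft index.

We record two further facts. First, if Step 2 is reached, then $m\tau<d\gamma$, that is,
\begin{equation}\label{eq:few}
m<\eps^3d .
\end{equation}
Second, if Step 3 is reached, then every stiff index is used. To see this, note that $N\ge2$, because $q_2=2-v_1>1$. The exit condition gives $q_N-q_{N-1}<\gamma q_N$, and hence
\[
2(q_N-q_{N-1})\le4\gamma q_{N-1}\le(\tau-\gamma)q_{N-1}.
\]
So every remaining stiff index passes the test (d) in round $N-1$.

\subsection{The case of success}

\begin{proposition}\label{prop:success}
If Algorithm~\ref{alg:greedy} returns $\sigma$, then $\nu(\sigma;1)\ge(1-\eps)\gamma$.
\end{proposition}

\begin{proof}
The quadratic form in \eqref{eq:nu} splits over the cycles of $\sigma$, so we treat them separately. For a balanced cycle from Step 1 or Step 3, the weights lie in $[0,\tau]$ and have mean at least $\gamma$. Lemma~\ref{lem:cycle} gives the lower bound $\gamma-\tau^2/4\ge(1-\eps)\gamma$. An unused index fixed in Step 2(a) has $2s_i\ge\gamma$.

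For a path, we use the classical method of positive supersolutions. Set $h_i=q_{\ell_i}>0$, and write $i'\sim i$ for neighbours in the path. We claim that
\begin{equation}\label{eq:super}
w_ih_i+\sum_{i'\sim i}(h_i-h_{i'})\ge0 .
\end{equation}
Let $j=\ell_i$, so that $q_{j+1}\ge q_j$. A soft index has $w_i\ge-v_j$, one neighbour of level $j-1$ and at most one of level $j+1$. The left side of \eqref{eq:super} is then at least $(2-v_j)q_j-q_{j-1}-q_{j+1}=0$. A stiff index has at most two neighbours, both of level $j+1$, and \eqref{eq:super} follows from the test (d).

Now sum the elementary inequality
\[
(u_i-u_{i'})^2\ge(1-h_{i'}/h_i)u_i^2+(1-h_i/h_{i'})u_{i'}^2
\]
over the edges of the path. By \eqref{eq:super}, we get $\sum_{\text{edges}}(u_i-u_{i'})^2+\sum_iw_iu_i^2\ge0$. This is the lower bound $\gamma$ for the path, and closing the path only adds a nonnegative term.
\end{proof}

\subsection{The case of failure}

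When the algorithm fails, the same sequence $(q_j)$ provides a test matrix against every perturbation.

\begin{proposition}\label{prop:failure}
If Algorithm~\ref{alg:greedy} reports failure, then $\lambda_2\le(1+22\eps)\gamma$ for every skew-symmetric $A$ with $\norm A\le\pi$.
\end{proposition}

\begin{proof}
\emph{Step 1: the energy of the paths.} Divide the sequence $(q_j)$ by $q_N$, and then reset $q_{N+1}=q_N=1$. Put $p_j=q_{j+1}-q_j\ge0$, so that $p_N=0$. The recursion and the exit condition give
\[
0\le p_{j-1}-p_j\le v_jq_j\quad(1\le j\le N),\qquad\gamma\ge v_1\ge\dots\ge v_N>0 .
\]
In particular $(q_j)$ is concave, and $q_j\ge j/N$ for $0\le j\le N$.

Let $T$ be the set of used soft indices. Some soft indices were still unused in round $N$. Hence the path of a stiff index $i$, of level $n$, contains exactly two soft indices of each level $n+1,\dots,N-1$. A soft index of level $j$ has $|w|\ge v_{j+1}$.

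Either $n=1$ and $q_{n-1}=0$, or $i$ failed the test (d) in round $n-1$. In both cases $w_iq_{n-1}^2\le2p_{n-1}q_{n-1}$. Summation by parts gives
\[
w_iq_{n-1}^2+2\sum_{j=n-1}^{N-1}p_j^2\le2\sum_{j=n}^Nq_j(p_{j-1}-p_j)\le2\sum_{j=n}^Nv_jq_j^2\le2\sum_{j=n+1}^{N-1}v_{j+1}q_j^2+6\gamma .
\]
In the last inequality, the terms $j=n$ and $j=N$ cost at most $4\gamma$, and replacing $v_j$ by $v_{j+1}$ costs at most $2\gamma$ by telescoping. Summing over the stiff indices, we obtain
\begin{equation}\label{eq:energy}
\sum_{i\le m}\Big(w_iq_{\ell_i-1}^2+2\sum_{j=\ell_i-1}^{N-1}p_j^2\Big)\le\sum_{i\in T}|w_i|q_{\ell_i}^2+6m\gamma .
\end{equation}

\emph{Step 2: a test matrix.} Let $L=\lceil\eps^{-2}\rceil$, and let $U=e^{(1-\eps)A}$, which is orthogonal. Set $V_N=\R^d$ and, for $0\le j<N$,
\[
V_j=\Span\{U^ke_i:\ i\le m,\ \ell_i\le j+1,\ |k|\le L+j+1-\ell_i\}.
\]
Let $Q=I-\sum_{j<N}p_jP_j$. This matrix acts as $q_j$ on $V_j\ominus V_{j-1}$. Consequently
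\[
Q^2=I-\sum_{j<N}c_jP_j,\qquad c_j=q_{j+1}^2-q_j^2\ge0,\qquad\sum_{j=\ell}^{N-1}c_j=1-q_\ell^2 .
\]
Lemma~\ref{lem:flag} applies to $B=U$ with $m_j=\#\{i\le m:\ell_i\le j+1\}$, and gives
\begin{equation}\label{eq:K}
K:=\norm{[U,Q]}_F^2\le2\sum_{i\le m}\sum_{j=\ell_i-1}^{N-1}p_j^2 .
\end{equation}
Let $T_j=\{i\in T:\ell_i\le j\}$ and $m'=(2L+3)m$. For $j<N$ we have $|T_j|=2\sum_{i\le m}(j-\ell_i)_+$. Counting the generators of $V_j$ and using \eqref{eq:few}, we get
\begin{equation}\label{eq:dim}
\dim V_j\le|T_j|+m',\qquad m'+6m\le(2\eps^{-2}+11)\eps^3d\le3\eps d .
\end{equation}
Over the soft indices of any path, the mean of $\ell_i/N$ is at least $1/2$. The mean of $q_{\ell_i}^2$ is therefore at least $1/4$, and
\begin{equation}\label{eq:mass}
\norm Q_F^2=d-\sum_{j<N}c_j\dim V_j\ge d-\sum_{i\in T}(1-q_{\ell_i}^2)-m'\ge\frac d4-3\eps d\ge\frac d5 .
\end{equation}

\emph{Step 3: the potential term.} Fix $0\le k<L$ and let $Q_k=U^{-k}QU^k$. We bound $\sum_iw_i(Q_k^2)_{ii}$.

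If $i$ is stiff, then $U^ke_i\in V_{\ell_i-1}$, so $(Q_k^2)_{ii}\le q_{\ell_i-1}^2$. If $i$ is neither stiff nor soft, then $i\in R$ and $w_i(Q_k^2)_{ii}\le w_i$.

For the soft indices, note that the diagonal entries of $U^{-k}P_jU^k$ lie in $[0,1]$ and sum to $\dim V_j$. The set $T_j$ consists of the $|T_j|$ soft indices with the largest $|w_i|$. Hence \eqref{eq:dim} gives
\[
\sum_{i\text{ soft}}|w_i|\,(U^{-k}P_jU^k)_{ii}\le\sum_{i\in T_j}|w_i|+m'\gamma .
\]
Multiplying by $c_j$ and summing over $j$, we find
\[
\sum_{i\text{ soft}}w_i(Q_k^2)_{ii}\le\sum_{i\in R,\ i\text{ soft}}w_i-\sum_{i\in T}|w_i|q_{\ell_i}^2+m'\gamma .
\]
We add the three contributions and use \eqref{eq:energy}, \eqref{eq:K} and the failure condition $\sum_{i\in R}w_i<0$. This gives
\[
\sum_iw_i(Q_k^2)_{ii}+K\le(m'+6m)\gamma\le3\eps d\gamma .
\]
Since $w_i=2s_i-\gamma$, it follows from \eqref{eq:mass} that
\begin{equation}\label{eq:disc}
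2\Tr(SQ_k^2)+K\le(1+15\eps)\gamma\norm Q_F^2\qquad(0\le k<L).
\end{equation}

\emph{Step 4: from $U$ to $A$.} Let $\bar Q=L^{-1}\sum_{k<L}Q_k$, which is real and symmetric. By convexity, $\Tr(S\bar Q^2)\le L^{-1}\sum_k\Tr(SQ_k^2)$. We also have $\norm{Q_k-Q}_F\le k\sqrt K\le\eps^{-2}\sqrt K$, and $K\le2\gamma\norm Q_F^2$ by \eqref{eq:disc}. Therefore
\begin{equation}\label{eq:loss}
\norm Q_F^2-\norm{\bar Q}_F^2=\frac1L\sum_k\norm{Q_k-\bar Q}_F^2\le\frac1L\sum_k\norm{Q_k-Q}_F^2\le2\eps^3\norm Q_F^2\le\eps\norm Q_F^2 .
\end{equation}

We now work in an orthonormal complex eigenbasis of $A$, with eigenvalues $\mathrm i\omega_n$. For an entry $(n,n')$, put $x=(1-\eps)|\omega_n-\omega_{n'}|/2$, which lies in $[0,(1-\eps)\pi]$. Then
\[
|[U,Q]_{nn'}|=2\sin x\,|Q_{nn'}|,\qquad|[A,\bar Q]_{nn'}|=\frac{2xD(x)}{1-\eps}|Q_{nn'}|,\qquad D(x)=\frac{|\sin Lx|}{L\sin x}\le1,
\]
with $D(0)=1$. If $x\le\pi\eps$, then $\sin x\ge(1-x^2/6)x\ge(1-\eps)xD(x)$. If $x>\pi\eps$, then $\sin x\ge2\eps$, and
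\[
xD(x)\le\frac\pi{L\sin x}\le\frac\pi{4L\eps^2}\sin x\le\sin x .
\]
Combining the two cases gives $\norm{[A,\bar Q]}_F^2\le(1-\eps)^{-4}K$. Finally, we test \eqref{eq:l12} with $\bar Q$ and use \eqref{eq:disc} and \eqref{eq:loss}:
\[
\lambda_2\le\frac{1+15\eps}{(1-\eps)^5}\,\gamma\le\frac{1+15\eps}{1-5\eps}\,\gamma\le(1+22\eps)\gamma .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
We have $\nu(\sigma;a)\ge a^2\nu(\sigma;1)$ for $a\le1$. By Lemma~\ref{lem:graph} and Theorem~\ref{thm:gap}, for $0<b<\pi$ the matrix $A(\sigma;1-b/\pi,b)$ has strength at most $\pi$ and gap
\begin{equation}\label{eq:final}
\lambda\ge\min\{b^2,\ (1-b/\pi)^2\nu(\sigma;1)\}.
\end{equation}
For $b=\sqrt\gamma=\eps^{7/2}$, we have $(1-b/\pi)^2\ge1-\eps$. Part (a) now follows from Propositions~\ref{prop:success} and \ref{prop:failure}.

For part (b), note that $\Gamma$ and $\Pi$ are both at most $2\bar s=\eta^7$. Applying \eqref{eq:final} with $b=\sqrt{2\bar s}$ and an optimal $\sigma$ gives $\Gamma\ge(1-\eta)\Pi$.

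Every $\gamma\le2\bar s$ has $\eps\le\eta$. By Proposition~\ref{prop:failure}, the algorithm succeeds for every positive $\gamma<\Gamma/(1+22\eta)$. Proposition~\ref{prop:success} then gives $\Pi\ge(1-\eta)\Gamma/(1+22\eta)$, and so $\Gamma\le(1+24\eta)\Pi$.

Finally, bisect the interval $[0,2\bar s]$, raising the lower endpoint after a success and lowering the upper endpoint after a failure. The upper endpoint always stays at least $\Gamma/(1+22\eta)$. After finitely many steps, the lower endpoint is thus a successful value $\gamma\ge(1-\eta)\Gamma/(1+22\eta)$. By part (a), the corresponding gap is at least $(1-2\eta)\gamma\ge(1-25\eta)\Gamma$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For Gaussian targets, we have reduced the gap of the Stratonovich-perturbed dynamics to two finite-dimensional eigenvalue problems and found its supremum for one noise. At a prescribed strength, we have determined the optimum up to absolute constants for any number of noises. For one strong noise in even dimension, we have determined it asymptotically exactly. In each case, nearly optimal perturbations are built from permutations.

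Some questions are not settled here. Theorem~\ref{thm:sharp} does not cover odd dimensions or several noises, and we do not expect its error exponent to be sharp. Our results are for continuous time, so the strength is only a proxy for the cost of a discretization. Finally, the proofs rely on the linearity of the flow, and they do not apply to non-Gaussian targets.

\begin{thebibliography}{99}

\bibitem{APV} A.~Abdulle, G.~A. Pavliotis and G.~Vilmart. Accelerated convergence to equilibrium and reduced asymptotic variance for Langevin dynamics using Stratonovich perturbations. \emph{C. R. Math. Acad. Sci. Paris} 357 (2019), 349--354. arXiv:1903.03024.

\bibitem{Arnold} L.~Arnold. A formula connecting sample and moment stability of linear stochastic systems. \emph{SIAM J. Appl. Math.} 44 (1984), 793--802.

\bibitem{ACW} L.~Arnold, H.~Crauel and V.~Wihstutz. Stabilization of linear systems by noise. \emph{SIAM J. Control Optim.} 21 (1983), 451--461.

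\bibitem{CQS} P.~Caputo, M.~Quattropani and F.~Sau. Aldous' spectral gap phenomena in stochastic exchange models. arXiv:2609.10450, 2026.

\bibitem{DF} T.~Damm and H.~Fa{\ss}bender. Simultaneous hollowisation, joint numerical range, and stabilization by noise. arXiv:1910.08813, 2019.

\bibitem{HHS} C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu. Accelerating Gaussian diffusions. \emph{Ann. Appl. Probab.} 3 (1993), 897--913.

\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{LNP} T.~Leli\`evre, F.~Nier and G.~A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. \emph{J. Stat. Phys.} 152 (2013), 237--274.

\bibitem{LPV} G.~Louis, G.~A. Pavliotis and G.~Vilmart. Reversible Stratonovich perturbations for accelerating convergence to equilibrium of Langevin dynamics. arXiv:2610.03191, 2026.

\bibitem{ZMSZ} Q.~J. Zhu, Y.~Marzouk, K.~Spiliopoulos and B.~Zhang. Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324, 2026.

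\end{thebibliography}

\end{document}
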